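# Separation without Detection in Kernel Stein Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Barp et al. (2024) extended the kernel Stein discrepancy (KSD) to all probability measures and showed that standard KSDs separate a target $P$ from every alternative. We ask whether the usual bootstrap tests then *detect* every alternative. They do not. For a Gaussian target and the default inverse multiquadric kernel, an arbitrarily small fixed contamination makes the KSD infinite and the wild bootstrap p-value asymptotically uniform. For dissipative targets with regular power-law scores, we determine exactly which translation-invariant kernels give a universally consistent test. We also find a sharp tail condition, of normal domain of attraction type, for detecting a given alternative. When the score grows like $|x|^b$ on $\mathbb R^d$, some translation-invariant kernel provides both universal consistency and convergence control if and only if $d<2b$. For Gaussian targets, the two goals are therefore incompatible in every dimension above one.

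## 1 Introduction

Kernel Stein discrepancies (KSDs) are widely used to test goodness of fit (Chwialkowski et al., 2016; Liu et al., 2016) and to measure sample quality (Gorham and Mackey, 2017) for a target $P$ known up to normalization. The first task calls for *$P$-separation*: $\mathrm{KSD}(Q)>0$ whenever $Q\ne P$. The second calls for *$P$-convergence control*: $\mathrm{KSD}(Q_n)\to0$ only if $Q_n\to P$ weakly. Barp et al. (2024) defined the KSD for arbitrary $Q$ and proved both properties with no assumption on $Q$. Their Application 2 presents this as extending KSD testing to all alternatives.

The available consistency theorems, however, do restrict $Q$. They assume moments of the Stein kernel $h$, and recent work still takes place within the class $\int\sqrt{h(x,x)}\,dQ<\infty$ (Kalinke et al., 2026). Outside this class the bootstrap threshold can grow as fast as the statistic, so separation does not settle whether the test rejects. We resolve this question with the following results.

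- **Failure with IMQ kernels:** Theorem 1 shows that every inverse multiquadric (IMQ) KSD covered by the convergence theorem of Barp et al. gives inconsistent tests. Theorem 2 exhibits fixed alternatives against which the power converges to the level.
- **Detectable alternatives:** Theorem 3 gives a tail condition for consistency of the IMQ test and shows that it is sharp. It covers every alternative with finite KSD and some with infinite KSD.
- **Universally consistent kernels:** Theorem 4 characterizes the translation-invariant kernels whose wild bootstrap test detects all alternatives.
- **Consistency versus convergence control:** Theorem 5 identifies the dimensions in which one translation-invariant kernel can provide both.
- **Consistency and metrization:** Theorem 6 shows that, at small levels, a convergence-controlling KSD has a universally consistent multinomial bootstrap test exactly when it metrizes weak convergence to $P$.

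The closest earlier work is that of Liu and Briol (2025), who showed that outliers can force a KSD test to reject. We find that outliers can also prevent rejection, at arbitrarily large sample sizes. The mechanism, domination by a few extreme observations, is classical for sums (Darling, 1952), self-normalized sums (Logan et al., 1973), and the bootstrap of the mean (Athreya, 1987).

**Notation.** Let $\langle x\rangle=(1+|x|^2)^{1/2}$. For a pair $x,y\in\mathbb R^d$ we always write
$$z=x-y,\qquad M=\max(\langle x\rangle,\langle y\rangle),\qquad m=\min(\langle x\rangle,\langle y\rangle).$$
We write $Qf=\int f\,dQ$ and $f_\pm=\max(\pm f,0)$. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 2 Kernel Stein Discrepancies and Bootstrap Tests

### 2.1 Kernel Stein discrepancies

Throughout, $P$ has a positive $C^1$ density $p$ with score $s=\nabla\log p\in L^1(P)$. The Stein operator $\mathcal Sv=s\cdot v+\nabla\cdot v$ maps the vector-valued reproducing kernel Hilbert space (RKHS) of a base kernel onto the RKHS $\mathcal H_h$ of the *Stein kernel* $h$. We assume that $h$ is continuous and that $Pf=0$ for all $f\in\mathcal H_h$. Following Barp et al. (2024, Def. 2 and Thm. 1),
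$$\mathrm{KSD}(Q)=\sup\{|Qf|:\ \|f\|_{\mathcal H_h}\le1,\ f_+\in L^1(Q)\}\in[0,\infty].$$
Its square equals $\iint h\,dQ\,dQ$ when $\mathcal H_h\subseteq L^1(Q)$.

A *translation-invariant* base kernel will mean $k(x-y)\,\mathrm{Id}$ with $k$ a real positive definite $C^2$ function. Its derivatives up to order two are bounded, the assumptions above hold, and
$$h(x,y)=k(z)\,s(x)\cdot s(y)-\nabla k(z)\cdot(s(x)-s(y))-\Delta k(z).\tag{1}$$
The IMQ kernel is $k(z)=(\ell^2+|z|^2)^{-\gamma}$ with $\ell,\gamma>0$. The default exponent is $\gamma=1/2$.

**Definition 1 (Dissipative and regular targets).** For $b>0$, the target is *dissipative of order $b$* if
$$-s(x)\cdot x\ge c\langle x\rangle^{b+1}-C.\tag{2}$$
It is *regular of order $b$* if, in addition,
$$|s(x)-s(y)|\le C|z|M^{b-1}.\tag{3}$$

Targets with Lipschitz scores and strongly log-concave tails are regular of order $1$. The density $p\propto e^{-|x|^4}$ is regular of order $3$.

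We use three results of Barp et al. (2024), stated here for regular targets.

- **(F1)** Gaussian and IMQ KSDs are $P$-separating (their Thm. 9).
- **(F2)** These KSDs control $P$-convergence if some $f\in\mathcal H_h$ tends to $+\infty$ at infinity (their Thms. 9 and 10 and Lem. 1).
- **(F3)** The IMQ KSD controls $P$-convergence if $\gamma<b$ (their Thm. 11).

### 2.2 Bootstrap tests

Let $X_1,\dots,X_n$ be i.i.d. from $Q$ with empirical measure $Q_n$. Put $h_{ij}=h(X_i,X_j)$ and $U=\sum_{i\ne j}h_{ij}$. The *wild bootstrap* (Chwialkowski et al., 2016) draws independent uniform signs $\varepsilon_i$ and has p-value
$$\pi^{\rm w}_n=\Pr\nolimits_\varepsilon(U^*\ge U),\qquad U^*=\sum_{i\ne j}\varepsilon_i\varepsilon_jh_{ij}.$$
Including the diagonal in both sums leaves $\pi_n^{\rm w}$ unchanged. The *multinomial bootstrap* (Liu et al., 2016) draws $(\xi_i+1)_i\sim\mathrm{Mult}(n;1/n,\dots,1/n)$ and has p-value
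$$\pi^{\rm m}_n=\Pr\nolimits_\xi\Big(\frac1{n^2}\sum_{i\ne j}\xi_i\xi_jh_{ij}\ge\frac U{n(n-1)}\Big).$$
Each test rejects when its p-value is at most a fixed level $\alpha\in(0,1/2)$.

**Definition 2 (Universal consistency and generic failure).** A test with rejection probability $\beta_n(Q)$ is *consistent against $Q$* if $\beta_n(Q)\to1$. It is *universally consistent* if this holds for all $Q\ne P$. It *fails generically* if $\liminf_n\beta_n(Q)\le7/8$ on a dense $G_\delta$ subset of the probability densities with the $L^1$ metric.

Our analysis starts from two criteria, proved in Appendix B. The first is a routine consequence of the strong law for U-statistics.

**Proposition 1 (One-sided integrability).** *If $\mathrm{KSD}(Q)>0$ and $\iint h_-\,dQ\,dQ<\infty$, then the wild bootstrap test is consistent against $Q$.*

The second isolates the obstruction: two points whose interaction outweighs the rest of the sample.

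**Proposition 2 (Masking pairs).** *Suppose that for every compact $K$ and every $\Lambda>0$ there are $x,y$ with*
$$-h(x,y)>\Lambda\Big(1+\sup_{w\in K}\big(|h(x,w)|+|h(y,w)|\big)\Big).\tag{4}$$
*Then both tests fail generically. If instead (4) holds with $+h(x,y)$ on the left, then the multinomial test fails generically whenever $\alpha\le0.03$.*

## 3 Conditions for Detecting an Alternative

### 3.1 Failure with IMQ kernels

Slowly decaying IMQ kernels are recommended because they control convergence. Our first result, proved in Appendix C, shows that the same slow decay creates masking pairs.

**Theorem 1 (IMQ tests fail generically).** *If $P$ is dissipative of order $b$ and $k$ is an IMQ kernel with $\gamma<b$, then both tests fail generically.*

The hypotheses of Barp et al. (2024, Thm. 11) imply these, with $b=2u-1$ for their dissipativity rate $u$. Theorem 1 thus applies to every KSD that their theorem covers.

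The loss of power can be complete and can persist along all sample sizes. Let $N$ be the law of $\exp(\exp(1/V))\,\Theta$, where $V$ is uniform on $(0,1)$ and $\Theta$ is independent and uniform on the unit sphere. The next result is proved in Appendix D.

**Theorem 2 (Trivial power against fixed alternatives).** *Let $P=\mathcal N(0,I_d)$ with $d\ge1$, and let $k$ be an IMQ kernel with $\gamma=1/2$. Take any $Q_0$ with $Q_0\log\langle x\rangle<\infty$, any $\delta\in(0,1]$, and $Q=(1-\delta)Q_0+\delta N$. Then $\mathrm{KSD}(Q)=\infty$, but $\pi_n^{\rm w}$ converges in distribution to the uniform law on $(0,1)$. In particular, the power tends to $\alpha$.*

### 3.2 A sharp tail condition

The tails of $N$ are extreme, so we next locate the boundary of consistency. Set
$$\kappa=b-\gamma,\qquad \bar F(r)=Q(\langle x\rangle>r),\qquad W=\min(\langle X_1\rangle,\langle X_2\rangle).$$
We say that $Q$ has *power-like tails* if, outside a compact set, it has a positive density $q(x)\asymp\langle x\rangle^{-d}\bar F(\langle x\rangle)$. Student's t distributions are examples. The following theorem is proved in Appendix E.

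**Theorem 3 (Alternatives detected by the IMQ test).** *Let $P$ be regular of order $b$, let $k$ be an IMQ kernel with $\gamma<b$, and let $Q\ne P$. Consider the condition*
$$\lim_{r\to\infty}\frac{r^{2\kappa}\Pr(W>r)}{\mathbb E\min(W,r)^{2\kappa}}=0.\tag{5}$$

*(a) If $\mathrm{KSD}(Q)<\infty$, then $\mathbb EW^{2\kappa}<\infty$, and hence (5) holds.*

*(b) If (5) holds, then the wild bootstrap test is consistent against $Q$.*

*(c) If $Q$ has power-like tails, $\gamma<d/2$, and (5) fails, then neither test is consistent against $Q$.*

*(d) If $\gamma\le d/2$ and $Q$ is a Student's t distribution with $\nu$ degrees of freedom, then the wild bootstrap test is consistent against $Q$ if and only if $\nu\ge b-\gamma$.*

**Remark 1 (Normal domain of attraction).** For nondegenerate $W$, (5) is the classical criterion for $W^\kappa$ to lie in the domain of attraction of the normal law. That criterion also governs the asymptotic normality of Student's statistic (Giné et al., 1997). Here it applies to the smaller of two observations, because masking takes two outliers.

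> **Application 1: Goodness-of-fit testing.** For these kernels, $\int\sqrt{h(x,x)}\,dQ<\infty$ requires a finite moment of order $b$. By Theorem 3, $\bar F(r)=O(r^{-(b-\gamma)})$ already suffices, and the wild bootstrap test misses only alternatives whose KSD is *infinite*. These can be quite ordinary. With $p\propto e^{-|x|^4}$ and the default IMQ kernel, the threshold is $\nu=5/2$. The test is then inconsistent against the Cauchy and $t_2$ distributions in every dimension.

## 4 Conditions for Universal Consistency

### 4.1 Translation-invariant kernels

We now let the kernel vary. No radial symmetry or monotonicity is assumed.

**Theorem 4 (Universally consistent translation-invariant kernels).** *Let $P$ be regular of order $b$, and let $k$ be translation invariant with a $P$-separating KSD. The wild bootstrap test is universally consistent if and only if, for some $C$,*
$$0\le k(z)\le C\langle z\rangle^{-2b}\quad\text{for all }z.\tag{6}$$
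*If (6) fails, then both tests fail generically.*

Sufficiency reduces quickly to Proposition 1, so the substance is the converse. A single negative value of $k$, or slow decay along a single sequence, destroys universal consistency. Since convergence control favors slow decay, the two goals compete. Appendix F proves Theorem 4 and the following consequence.

**Theorem 5 (Consistency versus convergence control).** *Let $P$ be regular of order $b$.*

*(a) If $d\ge2b$, then both tests fail generically for every translation-invariant kernel whose KSD controls $P$-convergence.*

*(b) If $d<2b$, then the Gaussian kernel controls $P$-convergence and has a universally consistent wild bootstrap test.*

> **Implication 1: No standard kernel serves both purposes.** Suppose $P$ has a Lipschitz score and strongly log-concave tails, and $d\ge2$. Then every translation-invariant KSD either tends to zero along some sequence that does not converge to $P$, or yields bootstrap tests that are inconsistent against some fixed alternative.

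### 4.2 Metrizing kernels

Barp et al. (2024, Thm. 12) gave up translation invariance to construct bounded Stein kernels that *metrize* $P$-convergence, meaning that $\mathrm{KSD}(Q_n)\to0$ if and only if $Q_n\to P$ weakly. Their construction covers the standard Gaussian in every dimension, and by Proposition 1 it escapes the conflict above. For the multinomial bootstrap, we show in Appendix G that metrization is the only escape.

**Theorem 6 (Universal consistency and metrization).** *Let $h$ be a continuous $P$-separating Stein kernel with any base kernel, and let $\alpha\le0.03$. The multinomial test is universally consistent if and only if $h$ is bounded. If $h$ controls $P$-convergence, this holds if and only if $h$ metrizes $P$-convergence.*

## 5 Discussion

General $P$-separation does not make bootstrap KSD tests universally consistent. The fault lies with the calibration. If $\mathrm{KSD}(Q)>0$, the strong law applied to one separating function gives $\liminf_n\mathrm{KSD}(Q_n)>0$ almost surely. Under the null, $\mathbb E\,\mathrm{KSD}^2(Q_n)=n^{-1}\int h(x,x)\,dP$. When that integral is finite, also rejecting whenever $\mathrm{KSD}^2(Q_n)>n^{-1/2}$ therefore restores universal consistency and raises the type I error by only $O(n^{-1/2})$.

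Our results concern independent data, a fixed kernel, and exact bootstrap p-values. We have not treated Markov chain data or data-dependent bandwidths. We also leave open the exact boundary in Theorem 3 when $\gamma>d/2$, and the range of levels for which Theorem 6 holds.

## Appendix A. Preliminary Estimates

**Opposite scores.** Under (2), on the sphere $|x|=R$ with $R$ large, we have $s(x)\cdot x<0$ and $|s(x)|\ge cR^b$. Normalized linear interpolation is then a homotopy from $u\mapsto s(Ru)/|s(Ru)|$ to $u\mapsto-u$, so the former maps the unit sphere onto itself. (For $d=1$ this is immediate.) Hence there are $x_R,y_R$ of norm $R$ with
$$s(x_R)\cdot s(y_R)=-|s(x_R)||s(y_R)|\le-cR^{2b}.\tag{7}$$

**Near pairs.** For a regular target, (3) gives $|s(x)|\le C\langle x\rangle^b$. Taking $\langle x\rangle=M$ and using $s(x)\cdot s(y)\ge|s(x)|^2-|s(x)||s(x)-s(y)|$, we find $\eta_0,M_0>0$ such that
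$$s(x)\cdot s(y)\ge cM^{2b}\quad\text{if }M\ge M_0\text{ and }|z|\le\eta_0M.\tag{8}$$
We call a pair *near* if $|z|\le\eta_0M$ and *far* otherwise.

**IMQ kernels.** These satisfy $|\nabla k|+|\Delta k|\le Ck$, so
$$|h(x,y)-k(z)\,s(x)\cdot s(y)|\le Ck(z)\big(1+|s(x)|+|s(y)|\big).\tag{9}$$

Call a pair of sample points *dominant* if its value $h_{ij}$ is nonzero and the sum of $|h|$ over all other unordered pairs of distinct indices is at most $10^{-3}|h_{ij}|$.

**Lemma 1 (Dominant pairs).** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. A negative dominant pair forces $\pi_n^{\rm w},\pi_n^{\rm m}\ge1/2$. A positive dominant pair forces $\pi_n^{\rm m}>0.03$.*

*Proof.* Let the pair be $\{1,2\}$, and rescale so that $|h_{12}|=1$. We have
$$U-U^*=\sum_{i,j}(1-\varepsilon_i\varepsilon_j)h_{ij}=4\sum_{i<j:\ \varepsilon_i\ne\varepsilon_j}h_{ij}.\tag{10}$$
If $h_{12}=-1$, this is negative whenever $\varepsilon_1\ne\varepsilon_2$. So $\pi_n^{\rm w}\ge1/2$.

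The event defining $\pi_n^{\rm m}$ is $\sum_{i<j}\xi_i\xi_jh_{ij}\ge\frac n{n-1}\sum_{i<j}h_{ij}$. For large $n$ the right side is within $1/4$ of $h_{12}$. Since $\mathbb E|\xi_i\xi_j|\le1$, the left side is within $1/2$ of $\xi_1\xi_2h_{12}$ with probability at least $0.998$. In that case the event occurs if $h_{12}=-1$ and $\xi_1\xi_2\le0$, or if $h_{12}=1$ and $\xi_1\xi_2\ge2$. The counts $\xi_1+1,\xi_2+1$ converge to independent Poisson$(1)$ variables, so
$$\Pr(\xi_1\xi_2\le0)\to1-e^{-2}-(1-2/e)^2>0.79,$$
$$\Pr(\xi_1\xi_2\ge2)\to(1-2/e)^2-(2e)^{-2}>0.035.$$
Subtracting $0.002$ gives both claims. ∎

## Appendix B. Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1: One-sided integrability

We first show that $\iint h\,dQ\,dQ>0$. This is clear if the integral is $+\infty$, so suppose that $|h|$ is integrable. For $\|f\|_{\mathcal H_h}\le1$ and any compactly supported measurable $\sigma$ with $|\sigma|\le1$, the reproducing property gives
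$$(Q(\sigma f))^2\le\iint\sigma(x)\sigma(y)h(x,y)\,dQ\,dQ.$$
Taking $\sigma=\operatorname{sign}f$ on increasing balls shows that $f\in L^1(Q)$. Taking $\sigma=1$ on these balls then gives $\iint h\,dQ\,dQ\ge\mathrm{KSD}^2(Q)>0$.

Choose $\Lambda>0$ with $\iint\min(h,\Lambda)\,dQ\,dQ>0$. A U-statistic with integrable kernel converges almost surely to its mean (Hoeffding, 1961). Apply this to the i.i.d. pairs $(X_i,\varepsilon_i)$ and the kernel $(1-\varepsilon\varepsilon')\min(h,\Lambda)$. By (10), $\liminf_n(U-U^*)/n^2>0$ almost surely. Thus $\mathbb E\pi_n^{\rm w}=\Pr(U-U^*\le0)\to0$. ∎

### B.2 Proof of Proposition 2: Masking pairs

Let $O_J$ be the set of densities $q$ with $\beta_n(q)<7/8$ for some $n\ge J$. It is open, because $|\beta_n(q)-\beta_n(q')|\le n\|q-q'\|_1$. By Baire's theorem it suffices to show that each $O_J$ is dense.

Fix a density $q_0$ with compact support $K$ and a large $n\ge\max(J,n_0)$. Apply (4) with $\Lambda$ sufficiently large in terms of $n$ and $\max_{K\times K}|h|$. By continuity, there are balls $B_1\ni x$ and $B_2\ni y$ such that one point from each, together with any $n-2$ points of $K$, gives a sample with a dominant pair of the relevant sign. Let $u_1,u_2$ be the uniform densities on these balls, and set
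$$q=(1-2/n)q_0+(u_1+u_2)/n.$$
In $n$ draws from this mixture, each of $u_1,u_2$ is selected exactly once with probability $(1-1/n)(1-2/n)^{n-2}\to e^{-2}>1/8$. Lemma 1 gives $q\in O_J$ for large $n$. Since $\|q-q_0\|_1\le4/n$ and compactly supported densities are dense, so is $O_J$. ∎

## Appendix C. Proof of Theorem 1: IMQ tests fail generically

Take $x_R,y_R$ from (7). As $|x_R-y_R|\le2R$, (9) gives, for large $R$,
$$-h(x_R,y_R)\ge cR^{-2\gamma}|s(x_R)||s(y_R)|\ge cR^{2(b-\gamma)}\to\infty.$$
For $w$ in a compact set $K$, (9) also gives $|h(x_R,w)|\le C_KR^{-2\gamma}|s(x_R)|$. This is $O(R^{-b})$ times $|h(x_R,y_R)|$, and the same holds for $|h(y_R,w)|$. So (4) holds and Proposition 2 applies. ∎

## Appendix D. Proof of Theorem 2: Trivial power against fixed alternatives

Here $\kappa=1/2$ and $\mathbb EW=\infty$. Hence $\mathrm{KSD}(Q)=\infty$ by Theorem 3(a), whose proof is independent of this one. We show that the test is asymptotically a randomization test of the symmetry of $N$.

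**Step 1: The largest observations.** Order the sample by decreasing norms $r_1\ge r_2\ge\cdots$, and fix $J\ge2$. Since $Q_0\log\langle x\rangle<\infty$, all draws from $Q_0$ have norm at most $e^n$ with probability tending to one.

Let $V_{(1)}<V_{(2)}<\cdots$ be the uniform variables behind the draws from $N$. The vector $(n\delta V_{(j)})_{j\le J+1}$ converges in law to the first arrival times of a unit Poisson process. So $1/V_{(J+1)}$ and the gaps $1/V_{(j)}-1/V_{(j+1)}$ are all of order $n$ in probability. With probability tending to one, the largest $J+1$ observations therefore come from $N$ and satisfy
$$r_{J+1}\ge n,\qquad r_j\ge r_{j+1}^5\quad(j\le J).\tag{11}$$
The directions $\Theta=(\Theta_1,\dots,\Theta_J)$ of the largest draws from $N$ are i.i.d. uniform.

**Step 2: Reduction to directions.** By (1), $h(x,y)=k(z)\,x\cdot y+O(1)$. If $|x|$ is large and $|y|^5\le|x|$, then $k(z)=|x|^{-1}\big(1+O(\langle y\rangle/|x|)\big)$, so
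$$h(x,y)=\frac{x\cdot y}{|x|}+O(1).$$
Under (11), the pairs $i<j$ with $j>J$ contribute at most $Cn^2r_{J+1}^2\le Cr_J^{4/5}$ in total absolute value. Define $\Psi=(\Psi_2,\dots,\Psi_J)$ by $\Psi_j(\Theta)=\sum_{i<j}\Theta_i\cdot\Theta_j$, and let $\varepsilon\Theta=(\varepsilon_j\Theta_j)_{j\le J}$. Then, uniformly in $\varepsilon$,
$$U-U^*=2\sum_{j=2}^Jr_j\big(\Psi_j(\Theta)-\Psi_j(\varepsilon\Theta)\big)+O(r_J^{4/5}).$$
The finitely many differences $\Psi_j(\Theta)-\Psi_j(\varepsilon\Theta)$ are bounded, and their joint law does not depend on $n$. The nonzero ones are thus bounded away from zero in probability. By (11), the first nonzero difference determines the sign of $U-U^*$, simultaneously for all $\varepsilon$, with probability tending to one. Writing $\succ$ for lexicographic order, on this event we have
$$\pi^-:=\Pr\nolimits_\varepsilon\big(\Psi(\varepsilon\Theta)\succ\Psi(\Theta)\big)\ \le\ \pi_n^{\rm w}\ \le\ \Pr\nolimits_\varepsilon\big(\Psi(\varepsilon\Theta)\succeq\Psi(\Theta)\big)=:\pi^+.$$

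**Step 3: Randomization.** Given its orbit under sign changes, $\Theta$ is uniform on that orbit. So $\pi^-+V'(\pi^+-\pi^-)$ is exactly uniform when $V'$ is an independent uniform variable. Moreover,
$$\mathbb E(\pi^+-\pi^-)\le\Pr\Big(\sum_{i<J:\ \varepsilon_i\ne\varepsilon_J}\Theta_i\cdot\Theta_J=0\Big).$$
For $d\ge2$ the right side is $2^{1-J}$. For $d=1$ it is the return probability of a lazy random walk, which is $O(J^{-1/2})$. Letting $n\to\infty$ and then $J\to\infty$ completes the proof. ∎

## Appendix E. Proof of Theorem 3: Alternatives detected by the IMQ test

### E.1 Tail energy

Let $A_j=\{2^j\le\langle x\rangle<2^{j+1}\}$. For $a,\rho>0$ and any finite positive measure $\mu$,
$$\iint(Mm)^a(m/M)^\rho\,d\mu\,d\mu\ \asymp\ \sum_{j\ge0}4^{ja}\mu(A_j)^2\ \asymp\ \iint m^{2a}\,d\mu\,d\mu,\tag{12}$$
with constants depending only on $a$ and $\rho$. Indeed, with $u_j=2^{ja}\mu(A_j)$, the first integral is comparable to $\sum_{i,j}2^{-\rho|i-j|}u_iu_j$, which lies between $\sum u_j^2$ and $C\sum u_j^2$. The last integral is the case $\rho=a$.

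Define
$$\mathcal E(\mu)=\iint m^{2\kappa}\,d\mu\,d\mu,\qquad G(x,y)=M^{b-2\gamma}m^b=(Mm)^\kappa(m/M)^\gamma.$$
Then $\mathcal E(Q)=\mathbb EW^{2\kappa}$, and $\iint G\,d\mu\,d\mu\asymp\mathcal E(\mu)$ by (12).

We will compare $k$ with kernels whose bandwidth grows at infinity. For $\eta\in[0,1]$, let
$$k_\eta(x,y)=(\ell^2+|z|^2+\eta|x|^2+\eta|y|^2)^{-\gamma}=\int_0^\infty g_t(x)g_t(y)\,e^{2t\,x\cdot y}\,w(t)\,dt,$$
where $g_t(x)=e^{-t(1+\eta)|x|^2}$ and $w(t)=t^{\gamma-1}e^{-\ell^2t}/\Gamma(\gamma)$. Let $\lambda$ be the finite measure $2tw(t)\,dt$. Expanding the exponential shows that
$$k_\eta(x,y)-(x\cdot y)\int g_t(x)g_t(y)\,\lambda(dt)\quad\text{is positive semidefinite.}\tag{13}$$
For a probability measure $\mu$, put $\Phi_\mu(t)=\mu(\langle x\rangle^{b+1}g_t)$. By Tonelli's theorem and (12) with $\rho=\gamma+1$,
$$\int\Phi_\mu^2\,d\lambda=2\gamma\iint\frac{\langle x\rangle^{b+1}\langle y\rangle^{b+1}\,d\mu\,d\mu}{\big(\ell^2+(1+\eta)(|x|^2+|y|^2)\big)^{\gamma+1}}\ge c\,\mathcal E(\mu),\tag{14}$$
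with $c$ independent of $\eta$.

### E.2 Proof of (a)

Take $\eta=0$ and a bounded $f\ge0$ with compact support in $(0,\infty)$. Let $v(x)=-x\int f(t)g_t(x)\,\lambda(dt)$. By (13) and the inclusion theorem for RKHSes (Aronszajn, 1950), each coordinate of $v$ lies in the RKHS of $k$ with norm at most $\|f\|_{L^2(\lambda)}$. The function
$$\mathcal Sv(x)=\int f(t)g_t(x)\big(-s(x)\cdot x-d+2t|x|^2\big)\,\lambda(dt)$$
is bounded. By (2),
$$\int f\,(c\Phi_Q-C)\,d\lambda\le Q\mathcal Sv\le\sqrt d\,\|f\|_{L^2(\lambda)}\,\mathrm{KSD}(Q).$$
If $\mathrm{KSD}(Q)<\infty$, taking the supremum over $f$ gives $\Phi_Q\in L^2(\lambda)$. Then $\mathcal E(Q)<\infty$ by (14), and the numerator in (5) tends to zero. ∎

### E.3 Proof of (b)

The main step is to bound $h$ from below, up to a small error, by a positive semidefinite kernel with a much smaller diagonal. For $\eta\in(0,1]$ let $h_\eta(x,y)=k_\eta(x,y)\,s(x)\cdot s(y)$. This kernel is positive semidefinite, and $h_\eta(x,x)\le C_\eta\langle x\rangle^{2\kappa}$.

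**Lemma 2 (Comparison).** *With $c,C$ independent of $\eta$, the following hold.*

*(i) $h\ge-C(1+G)$ and $h\ge h_\eta-C\eta G-C_\eta$.*

*(ii) $\iint h_\eta\,d\mu\,d\mu\ge c\,\mathcal E(\mu)-C$ for every finitely supported probability measure $\mu$.*

*Proof.* (i) Since $|z||\nabla k(z)|\le2\gamma k(z)$, (1) and (3) give
$$h\ge kB-C,\qquad B(x,y):=s(x)\cdot s(y)-C_1M^{b-1}.$$
Pairs with $M$ bounded affect only the additive constants, so assume that $M$ is large. For near pairs, $B\ge0$ by (8), and so $kB\ge k_\eta B\ge0$. For far pairs,
$$k\le CM^{-2\gamma},\qquad0\le k-k_\eta\le C\eta M^{-2\gamma},\qquad|B|\le C(Mm)^b.$$
In both cases $kB\ge-CG$ and $kB\ge k_\eta B-C\eta G$. Finally,
$$h_\eta-k_\eta B=C_1k_\eta M^{b-1}\le C_\eta G/M\le\eta G+C_\eta'.$$

(ii) By (13), the Schur product theorem, and the inequality $\|A\|_F^2\ge(\operatorname{tr}A)^2/d$,
$$\iint h_\eta\,d\mu\,d\mu\ge\int\|\mu(g_t\,s\,x^\top)\|_F^2\,\lambda(dt)\ge\frac1d\int\big(\mu(g_t\,s\cdot x)\big)^2\lambda(dt).$$
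By (2), $c\Phi_\mu(t)\le|\mu(g_t\,s\cdot x)|+C$. Square, integrate, and apply (14). ∎

If $\mathcal E(Q)<\infty$, then Lemma 2(i) makes $h_-$ integrable, and (b) follows from (F1) and Proposition 1. Suppose from now on that $\mathcal E(Q)=\infty$.

The coefficients $1-\varepsilon_i\varepsilon_j$ in (10) lie in $[0,2]$. Insert Lemma 2, use $\iint G\,dQ_n\,dQ_n\le C\mathcal E(Q_n)$, and fix $\eta$ small enough. This gives the deterministic inequality
$$U-U^*\ge n^2\big(c\,\mathcal E(Q_n)-C\big)-Z,\qquad Z=\sum_{i,j}\varepsilon_i\varepsilon_jh_\eta(X_i,X_j).\tag{15}$$
Here $Z\ge0$ and $\mathbb E_\varepsilon Z\le C\sum_i\langle X_i\rangle^{2\kappa}$.

Let
$$L(r)=\mathbb E\min(W,r)^{2\kappa}=\int_0^r\bar F(t)^2\,d(t^{2\kappa}),$$
which increases to infinity. Since $\Pr(W>t)=\bar F(t)^2$, condition (5) implies
$$\sup_{t\le r}t^\kappa\bar F(t)=o\big(\sqrt{L(r)}\big).$$
The continuous function $r^{2\kappa}/L(r)$ equals $1$ at $r=1$ and tends to infinity. So we can choose $r_n\to\infty$ with $r_n^{2\kappa}=n^2L_n$, where $L_n=L(r_n)$. Then $n\bar F(r_n)\to0$, and
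$$v_n:=\mathbb E\min(\langle X_1\rangle,r_n)^{2\kappa}=\int_0^{r_n}\bar F\,d(t^{2\kappa})\le2r_n^\kappa\sup_{t\le r_n}t^\kappa\bar F(t)=o(nL_n).$$
It follows that $\sum_i\langle X_i\rangle^{2\kappa}/(n^2L_n)\to0$ in probability.

Let $\bar F_n$ be the tail function of $Q_n$. In $L^2([0,r_n],d(t^{2\kappa}))$ we have
$$\mathcal E(Q_n)\ge\|\bar F_n\|^2,\qquad\|\bar F\|^2=L_n,\qquad\mathbb E\|\bar F_n-\bar F\|^2\le v_n/n=o(L_n).$$
So $\mathcal E(Q_n)\ge L_n/2$ with probability tending to one. On this event, for large $n$, (15) and Markov's inequality give
$$\pi_n^{\rm w}\le\frac{C\sum_i\langle X_i\rangle^{2\kappa}}{n^2L_n},$$
which tends to zero in probability. ∎

### E.4 Proof of (c) and (d)

For $\theta\in(0,1]$, put $L_\theta(r)=\mathbb E\min(W,r)^{2\theta\kappa}=\int_0^r\bar F(t)^2\,d(t^{2\theta\kappa})$.

**Lemma 3 (Masking under power-like tails).** *Suppose that $Q$ has power-like tails, that $2\theta\gamma<d$, and that*
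$$L_\theta(R)\le CR^{2\theta\kappa}\bar F(R)^2\tag{16}$$
*along some sequence $R\to\infty$. Then neither test is consistent against $Q$.*

*Proof.* The density bound gives $-\bar F'(r)\le C\bar F(r)/r$ for almost all large $r$. Hence $\bar F(2r)\asymp\bar F(r)$.

Take $R$ large in the given sequence. By (7), (3) and (9), there are balls $B_1,B_2$ centered at $x_R,y_R$, of radius a fixed fraction of $R$ not exceeding $R/4$, such that
$$h\le-c_0R^{2\kappa}\ \text{ on }B_1\times B_2,\qquad Q(B_i)\ge c\bar F(R).$$
The balls are disjoint because $h(x,x)\ge0$. Let $D=\{\langle x\rangle\le R/2\}$. We bound all other interactions using $|h(x,y)|\le C(Mm)^bk(z)$, which follows from (9).

For $t\le R$, Markov's inequality and (16) give $t^{\theta\kappa}\bar F(t)\le\sqrt{L_\theta(R)}\le CR^{\theta\kappa}\bar F(R)$. Thus, for $x\in B_1\cup B_2$,
$$\int_D|h(x,y)|^\theta\,dQ(y)\le CR^{\theta(b-2\gamma)}\int_0^Rt^{\theta b-1}\bar F(t)\,dt\le CR^{2\theta\kappa}\bar F(R).\tag{17}$$

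On $D\times D$, pairs with $|z|\ge M/4$ satisfy $|h|\le CG$. By (12) they contribute at most $CL_\theta(R)$ to $\iint|h|^\theta\,dQ\,dQ$. Pairs with $|z|<M/4$ have $\langle x\rangle\asymp\langle y\rangle$ and $|z|\le\langle x\rangle$. Since $\int_{|z|\le\langle x\rangle}k^\theta\,dz\le C\langle x\rangle^{d-2\theta\gamma}$, the density bound shows that they contribute at most
$$C+C\int_D\langle x\rangle^{2\theta\kappa-d}\bar F(\langle x\rangle)^2\,dx\le CL_\theta(R).$$
Therefore
$$\iint_{D\times D}|h|^\theta\,dQ\,dQ\le CR^{2\theta\kappa}\bar F(R)^2.\tag{18}$$

Take $n=\lfloor\zeta/\bar F(R)\rfloor$ for a small fixed $\zeta\in(0,1)$, and condition on $X_1\in B_1$ and $X_2\in B_2$. Some other point leaves $D$ with probability at most $n\bar F(R/2)\le C\zeta$. Let $T$ be the sum of $|h_{ij}|$ over unordered pairs other than $\{1,2\}$. Subadditivity of $t\mapsto t^\theta$, together with (17) and (18), gives
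$$\mathbb E\big[T^\theta\,\mathbf 1\{X_3,\dots,X_n\in D\}\mid X_1,X_2\big]\le C\zeta R^{2\theta\kappa}.$$
So for $\zeta$ small enough, with conditional probability at least $1/2$, all other points lie in $D$ and $\{1,2\}$ is a negative dominant pair.

The corresponding events for the $n(n-1)$ ordered pairs of indices are disjoint. Their union has probability at least $\tfrac12n(n-1)Q(B_1)Q(B_2)\ge c\zeta^2$. By Lemma 1, neither test rejects on this union, and $n\to\infty$ as $R\to\infty$. ∎

If (5) fails, then (16) holds with $\theta=1$, which proves (c).

For (d), we have $\bar F(r)\asymp r^{-\nu}$ for $r\ge1$. If $\nu>\kappa$, the numerator in (5) tends to zero. If $\nu=\kappa$, it is bounded and the denominator diverges. In both cases (b) applies. If $\nu<\kappa$, choose $\theta\in(\nu/\kappa,1)$. Then $2\theta\gamma<d$ and $L_\theta(R)\asymp R^{2\theta\kappa-2\nu}$, so Lemma 3 applies. ∎

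## Appendix F. Proofs of Theorems 4 and 5

### F.1 Proof of Theorem 4: Universally consistent translation-invariant kernels

If $k\ge0$ and $H>0$ bounds its Hessian, then $0\le k(z-\nabla k(z)/H)\le k(z)-|\nabla k(z)|^2/(2H)$. Hence
$$|\nabla k|\le C\sqrt k.\tag{19}$$

**Sufficiency.** Assume (6). For near pairs with $M\ge M_0$, (1), (8) and (19) give $h\ge ckM^{2b}-C\sqrt kM^b-C$, which is bounded below. For far pairs, $kM^{2b}\le C$, so $|h|\le C$. The remaining pairs lie in a compact set. So $h_-$ is bounded and Proposition 1 applies.

**Necessity.** We verify (4) whenever (6) fails.

Suppose first that $k(z)<0$ for some $z$. Put $x=y+z$ and let $|y|\to\infty$. By (1) and (8), $-h(x,y)\ge c|y|^{2b}$ eventually. For $w\in K$ we have $|h(x,w)|+|h(y,w)|\le C_K|y|^b$. This gives (4).

Now suppose that $k\ge0$ and that $\tau(z)=\langle z\rangle^b\sqrt{k(z)}$ is unbounded. We need opposite scores at a prescribed displacement $z$. By (2) and $|s(x)|\le C\langle x\rangle^b$, there is a constant $A$ such that, for all $|z|\ge1$, the vector field
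$$a\mapsto s(a+z/2)+s(a-z/2)$$
points strictly inward on the sphere $|a|=A|z|$. By Brouwer's theorem it has a zero $a$ inside. The points $x=a+z/2$ and $y=a-z/2$ satisfy
$$s(y)=-s(x),\qquad|z|/2\le\max(|x|,|y|)\le(A+1)|z|.$$
So $|s(x)|\asymp\langle z\rangle^b$ for large $|z|$, and (1) and (19) give
$$-h(x,y)\ge c\tau(z)^2-C\tau(z)-C.\tag{20}$$

Let $\tau^*(R)=\max_{|z|\le R}\tau(z)$ and $A'=A+2$. For $w\in K$ and large $|z|$,
$$|h(x,w)|\le C_K\big(1+\langle x\rangle^b\sqrt{k(x-w)}\big)\le C_K\big(1+\tau^*(A'|z|)\big),\tag{21}$$
and the same bound holds for $y$.

Since $\tau^*(R)=O(R^b)$, there is a sequence $R\to\infty$ with $\tau^*(A'R)\le2A'^{\,b}\tau^*(R)$. Along it, choose $z$ attaining $\tau^*(R)$. Then $\tau(z)\to\infty$ and $|z|\to\infty$. The bound (20) is quadratic in $\tau(z)$, while (21) is at most linear. So (4) holds, and Proposition 2 completes the proof. ∎

### F.2 Proof of Theorem 5: Consistency versus convergence control

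**(a)** Convergence control implies separation. By Theorem 4, it suffices to show that (6) rules out convergence control. Gorham and Mackey (2017, Thm. 6) used spread-out samples to defeat more rapidly decaying kernels for Gaussian targets in $d\ge3$. We follow that idea and average over scales to reach the critical decay and dimension.

Let $\psi$ be a smooth density supported in $\{1\le|x|\le2\}$, and let $\mu_j$ have density $q_j(x)=4^{-jd}\psi(4^{-j}x)$ for $j\ge1$. Integration by parts gives
$$I_{ij}:=\iint h\,d\mu_i\,d\mu_j=\iint k(x-y)\,D_i(x)\cdot D_j(y)\,dx\,dy,\qquad D_j=sq_j-\nabla q_j.$$
Here $\|D_j\|_\infty\le C4^{j(b-d)}$ and $\|D_j\|_1\le C4^{jb}$. For $i<j$ the supports are at least $4^j/2$ apart, so (6) gives $|I_{ij}|\le C4^{-b(j-i)}$. Since $d\ge2b$,
$$I_{jj}\le C4^{j(2b-d)}\int_{|z|\le4^{j+1}}\langle z\rangle^{-2b}\,dz\le Cj.$$
Put $H_J=\sum_{j=J}^{J^2}1/j\ge\log J$ and $\bar\mu_J=H_J^{-1}\sum_{j=J}^{J^2}\mu_j/j$. The bounds above give $\mathrm{KSD}^2(\bar\mu_J)\le C/H_J\to0$. But $\bar\mu_J$ is supported in $\{|x|\ge4^J\}$, so it does not converge to $P$.

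**(b)** The Gaussian kernel satisfies (6), so (F1) and Theorem 4 give universal consistency. For convergence control we build a coercive Stein function, in the manner of Gorham and Mackey (2017, Lem. 16).

The kernel is a multiple of $g*g$ for a Gaussian density $g$, so its RKHS contains $g*L^2$. Choose $\rho\in(d/2,b)$, and set $v_0(x)=-x\langle x\rangle^{-\rho-1}\in L^2$ and $v=g*v_0$. Since $|\nabla v_0|\le C\langle x\rangle^{-\rho-1}$, we have $|v-v_0|\le C\langle x\rangle^{-\rho-1}$, and $\nabla\cdot v$ is bounded. By (2),
$$\mathcal Sv(x)\ge c\langle x\rangle^{b-\rho}-C\langle x\rangle^{b-\rho-1}-C\to\infty.$$
Now (F2) applies. ∎

## Appendix G. Proof of Theorem 6: Universal consistency and metrization

Suppose that $h$ is unbounded. Since $|h(x,w)|^2\le h(x,x)h(w,w)$, there are points $x_j$ with $h(x_j,x_j)\to\infty$. By the same inequality, the pairs $x=y=x_j$ satisfy the positive version of (4). The multinomial test then fails generically by Proposition 2.

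Also, with $t_j=h(x_j,x_j)^{-1/2}$, the measures $(1-t_j)P+t_j\delta_{x_j}$ converge weakly to $P$ and have KSD equal to one. So $h$ does not metrize $P$-convergence.

Suppose that $h$ is bounded and $Q\ne P$. Then $U/(n(n-1))\to\mathrm{KSD}^2(Q)>0$ almost surely. Given the data, $\sum_i\xi_ih(\cdot,X_i)$ is a sum of $n$ independent centered elements of $\mathcal H_h$, each with second moment at most $\sup h$. Hence
$$\mathbb E_\xi\Big|\sum_{i\ne j}\xi_i\xi_jh_{ij}\Big|\le\mathbb E_\xi\Big\|\sum_i\xi_ih(\cdot,X_i)\Big\|^2+\sum_ih_{ii}\,\mathbb E\xi_i^2\le2n\sup h,$$
so $\pi_n^{\rm m}\to0$.

Finally, when $h$ is bounded and continuous, weak convergence $\mu_j\to P$ gives $\iint h\,d\mu_j\,d\mu_j\to\iint h\,dP\,dP=0$. A bounded $h$ that controls $P$-convergence therefore metrizes it. ∎
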